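\documentclass{article}

\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{paralist}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newcommand{\UnitMaxQP}{\textnormal{\textsc{Unit MaxQP}}}
\newcommand{\MaxCut}{\textnormal{\textsc{MaxCut}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\opt}{\mathrm{opt}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\Large\bf The Optimum of a Minor-Free Quadratic Program}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Given a graph with $m$ edges of weights $a_{uv}\in\{-1,1\}$, the \UnitMaxQP{} problem asks for the maximum of $\sum a_{uv}x_ux_v$ over all sign vectors $x$. The approximation scheme of Hermelin, Kellerhals, Niedermeier, and Pugatch for $H$-minor-free graphs rests on the fact that this maximum is $\Omega(m/(t\sqrt{\ln t}))$, where $t$ is the number of vertices of $H$. We ask for the true bound, and determine it up to a lower-order term. We show that:
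\begin{compactitem}
\item Every $H$-minor-free instance has optimum at least $(1-O(t^{-c}))\,m/t$ for an absolute constant $c>0$. This is asymptotically tight for every $H$.
\item In particular, every $K_t$-minor-free graph has a cut with $m/2+(1-o(1))\,m/(2t)$ edges. This is asymptotically the cut that Hadwiger's conjectured $(t-1)$-coloring would give.
\item Instances with optimum at most $m/t$ consist, up to few edges, of disjoint near-cliques attached to a small set of vertices.
\end{compactitem}
\end{abstract}

\section{Introduction}

A \emph{signed graph} is a simple graph $G=(V,E)$ with a weight $a_{uv}\in\{-1,1\}$ on each edge. The \UnitMaxQP{} problem~\cite{CW04,HKNP} is to compute
\begin{equation}
\label{eq:opt}
\opt(G)=\max_{x\in\{-1,1\}^V}\val_x(G),\qquad\text{where}\quad \val_x(G)=\sum_{\{u,v\}\in E}a_{uv}x_ux_v .
\end{equation}
The optimum lies between $0$ and $m=|E|$. This paper is about the ratio $\opt(G)/m$, which appears in several settings:
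\begin{itemize}
\item \emph{Graph cuts:} If all weights are $-1$, then a maximum cut has $m/2+\opt(G)/2$ edges. The second term is called the \emph{surplus} of the graph.
\item \emph{Spin glasses:} For an Ising model with couplings $\pm1$, the ground state energy per bond is $-\opt(G)/m$.
\item \emph{Approximation schemes:} An algorithm that discards some of the edges makes an additive error. A lower bound on $\opt(G)/m$ turns it into a relative error.
\end{itemize}

The last point is how Hermelin, Kellerhals, Niedermeier, and Pugatch~\cite{HKNP} obtain their approximation scheme for $H$-minor-free graphs. They show that $\opt(G)\ge n/3$ when $G$ has $n$ vertices, none of them isolated. If $H$ has $t$ vertices, then $m=O(nt\sqrt{\ln t})$ by the theorem of Kostochka and Thomason~\cite{Kos84,Tho84}. Hence~\cite[Lemma~14]{HKNP}
\begin{equation}
\label{eq:old}
\opt(G)=\Omega\bigl(m/(t\sqrt{\ln t})\bigr).
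\end{equation}
Both ingredients are tight up to constant factors, but for very different graphs: the first for cliques, and the second for random graphs. This raises the question that we answer here. \emph{How small can $\opt(G)/m$ really be when $G$ excludes $H$ as a minor?}

\subsection{Lower bounds on the optimum}

For arbitrary signs we know of no bound of better order than~\eqref{eq:old}. More is known for \MaxCut{}, because colorings give cuts. If all weights are $-1$ and $G$ is $r$-colorable, then splitting the color classes evenly at random shows that $\opt(G)\ge m/r$. Hadwiger's conjectured bound of $t-1$ colors for $K_t$-minor-free graphs~\cite{Had43} would therefore give $\opt(G)\ge m/(t-1)$. Reed and Seymour~\cite{RS98} proved that these graphs have fractional chromatic number at most $2(t-1)$, and a recent preprint~\cite{OAI26} bounds even their list chromatic number by $O(t)$. Either result gives surplus $\Omega(m/t)$, with the loss of a constant factor. For signed graphs, a coloring alone gives nothing of this kind: with random signs, the bipartite graph $K_{d,d}$ has optimum $O(m/\sqrt d)$.

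A second line of work relates the surplus to eigenvalues. Hoffman~\cite{Hof73} showed that graphs whose smallest eigenvalue is bounded below are built from near-cliques; see~\cite{KKY16} for a modern form and~\cite{GMST21} for signed graphs. Jin, Milojevi\'c, Tomon, and Zhang~\cite{JMTZ} found large cliques even when the bound on the eigenvalue is a small power of the degree. They also proved that dense graphs of small surplus are close to disjoint unions of cliques; see also Janzer, Tomon, and Yip~\cite{JTY26}. We build on these ideas. They do not settle our question by themselves. Our graphs are sparse, a near-clique without a $K_t$ minor may have about $2t$ vertices, and a few vertices of large degree may be incident with most of the edges.

\subsection{Our results}

\subsubsection{The sharp bound}

Our main result removes the factor $\sqrt{\ln t}$ from~\eqref{eq:old} and identifies the leading constant.

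\begin{theorem}
\label{thm:main}
There are absolute constants $c,C>0$ such that, for every graph $H$ on $t$ vertices, every $H$-minor-free signed graph $G$ with $m$ edges satisfies
\[
\opt(G)\ \ge\ (1-Ct^{-c})\,\frac mt .
\]
\end{theorem}

For $t\ge3$, the clique $K_{t-1}$ with all weights $-1$ is $H$-minor-free and has optimum $\lfloor (t-1)/2\rfloor\le m/(t-2)$. Thus the answer to our question is $(1+o(1))/t$, whatever the edges of $H$ are. It follows that the scheme of Hermelin \emph{et al.} needs a partition into only $(2+o(1))\,t/\eps$ parts, instead of $O(t\sqrt{\ln t}/\eps)$.

\subsubsection{Instances with a small optimum}

The proof describes all instances that could violate the bound. \emph{Switching} a vertex means negating the weights of its edges, which does not change the optimum.

\begin{theorem}
\label{thm:structure}
There is an absolute constant $c>0$ such that the following holds for all large $t$. Let $G$ be a $K_t$-minor-free signed graph with $\opt(G)\le m/t$. Then there are disjoint vertex sets $Z,Q_1,\dots,Q_N$ with $|Z|=O(m/t^{1+c})$ such that, after switching some vertices,
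\begin{compactitem}
\item all but $O(m/t^{c})$ edges have one end in some $Q_i$ and the other in $Q_i\cup Z$;
\item each vertex of $Q_i$ is joined with weight $-1$ to all but at most $t^{1/10}$ other vertices of $Q_i$;
\item any two vertices of $Q_i$ have the same weight to all but at most $t^{1/10}$ vertices of $Z$.
\end{compactitem}
\end{theorem}

Theorem~\ref{thm:main} follows by examining each $Q_i$. Its defects may make the clique minor in it smaller, but they also raise the optimum, and we show that the second effect pays for the first.

\subsubsection{Cuts and eigenvalues}

Give all edges of a graph the weight $-1$. Then $2\opt(G)\le n|\lambda_{\min}|$, where $\lambda_{\min}$ is the smallest adjacency eigenvalue. Theorem~\ref{thm:main} thus has the following consequences.

\begin{corollary}
Every $K_t$-minor-free graph with $m$ edges and average degree $d$ has
\begin{compactitem}
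\item a cut with at least $m/2+(1-Ct^{-c})\,m/(2t)$ edges;
\item smallest eigenvalue at most $-(1-Ct^{-c})\,d/t$.
\end{compactitem}
\end{corollary}

Both bounds are asymptotically what a $(t-1)$-coloring would give. For regular graphs, the second says that Hoffman's lower bound $1+d/|\lambda_{\min}|$ on the chromatic number is at most $1+o(1)$ times the order of the largest clique minor.

\section{Preliminaries}

We write $n=|V|$ and $m=|E|$, and we set $a_{uv}=0$ if $u$ and $v$ are equal or nonadjacent. The eigenvalues of $G$ are those of $A=(a_{uv})$, and they are invariant under switching. Minors refer to the underlying graph. Norms are Euclidean, and all constants hidden in $O(\cdot)$ are absolute.

Since $\val_x(G)=\frac12x^TAx$ is affine in each coordinate, we have $\val_x(G)\le\opt(G)$ for every $x\in[-1,1]^V$. When we define such a vector only on some vertices, its other coordinates are zero. If $f=\sum_z\rho_zx_z$ for independent uniform signs $x_z$, then we have the standard estimates
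\begin{equation}
\label{eq:moments}
\E f^2=\|\rho\|^2,\qquad \E f^4\le3\|\rho\|^4,\qquad \E|f|\ge\|\rho\|/\sqrt3,\qquad \E|f|\ge\max_z|\rho_z| .
\end{equation}

We use four known results. The first is contained in Lemma~6 and the proof of Lemma~11 of~\cite{HKNP}.

\begin{theorem}[\cite{HKNP}]
\label{thm:hknp}
Every signed graph without isolated vertices satisfies $\opt(G)\ge n/3$.
\end{theorem}

\begin{theorem}[\cite{Kos84,Tho84}]
\label{thm:kt}
Every $K_t$-minor-free graph has average degree $O(t\sqrt{\ln t})$.
\end{theorem}

\begin{theorem}[Norin and Postle~\cite{NP23}]
\label{thm:np}
For $t\ge3$, every $K_t$-minor-free bipartite graph with sides $X$ and $Z$ has at most $O\bigl(t\sqrt{\ln t}\,\sqrt{|X||Z|}\bigr)+(t-2)(|X|+|Z|)$ edges.
\end{theorem}

\begin{theorem}[\cite{JMTZ}]
\label{thm:jmtz}
There are constants $\gamma,d_0>0$ such that every graph with average degree $d\ge d_0$ and smallest eigenvalue at least $-d^\gamma$ has a clique with at least $\sqrt d$ vertices.
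\end{theorem}

Theorem~\ref{thm:jmtz} is a weak form of the bound $d^{1-O(\gamma)}$ in~\cite{JMTZ}. It affects only our error term. Appendix~\ref{sec:appendix} replaces it by a direct argument, which gives $e^{-c\sqrt{\ln t}}$ in place of $t^{-c}$.

\subsection{Three observations}

A small optimum does not bound the eigenvalues, but it does so once a few vertices are removed.

\begin{lemma}
\label{lem:freeze}
For every $Y>0$ there is a set $Z$ of at most $2\opt(G)/Y$ vertices such that all eigenvalues of $G-Z$ are at most $Y$.
\end{lemma}

\begin{proof}
Let $x$ maximize $x^TAx-Y\|x\|^2$ over $[-1,1]^V$, and let $Z=\{v:|x_v|=1\}$. The maximum is nonnegative, so $Y|Z|\le x^TAx\le2\opt(G)$. In the coordinates outside $Z$, the point $x$ is an interior maximum. Hence $A-YI$ is negative semidefinite on these coordinates.
\end{proof}

The next two lemmas construct clique minors.

\begin{lemma}
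\label{lem:pairs}
Let $Q$ and $B$ be disjoint vertex sets. Call two nonadjacent vertices of $Q\cup B$, not both in $B$, a \emph{gap}, and suppose that each vertex is in at most $\Delta$ gaps. Then every $U\subseteq Q$ contains a matching that covers all but at most $\Delta^2+1$ of its vertices, such that for each edge of the matching, every other vertex of $Q\cup B$ is adjacent to one of its ends.
\end{lemma}

\begin{proof}
Two vertices of $U$ form a suitable edge if their distance in the graph of gaps exceeds two. This excludes at most $\Delta^2$ partners for each vertex, so we can choose the matching greedily.
\end{proof}

The induction in the following proof is modeled on Mader's argument for highly connected subgraphs~\cite{Mad72}.

\begin{lemma}
\label{lem:link}
Let $Z,C_1,\dots,C_r$ be disjoint vertex sets in a $K_t$-minor-free graph, and let $s>0$. Suppose that each $C_i$ is a clique with $|C_i|\ge t/2$ that is completely joined to a set $B_i\subseteq Z$ with $|C_i|+|B_i|\ge t+s$. Then $r\le|Z|/s$.
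\end{lemma}

\begin{proof}
Let $r\ge1$, let $C_1$ be a largest of the cliques, and put $p=t-|C_1|$. Then $1\le p\le t/2$. We prove by induction on $r$ that $|\bigcup_iB_i|\ge p+sr$. For $r=1$ this is the assumption. For $r\ge2$, let $F$ be the graph on $\bigcup_iB_i$ in which two vertices are adjacent if they lie in a common~$B_i$.

Suppose that $F$ contains $p$ disjoint paths from $B_1$ to $B_2$, and choose them of minimum total length. Each path is induced, meets $B_1$ only in its first vertex, and meets $B_2$ only in its last vertex. So it has no edge inside $B_1$ or $B_2$, and at most one edge inside any other $B_i$. Route each edge of each path through a vertex of a corresponding $C_i$, and append to each path a vertex of $C_2$. Since $|C_i|\ge p$, all these vertices can be chosen distinct. We obtain $p$ disjoint connected sets in the original graph. They are pairwise adjacent through $C_2$, and each is adjacent to every vertex of $C_1$. This is a $K_t$ minor, a contradiction.

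By Menger's theorem, $F$ has a separation of order less than $p$ with $B_1$ on one side and $B_2$ on the other. Every $B_i$ is a clique of $F$, and so lies within one side. This splits the family into parts of sizes $r_1,r_2\ge1$ whose unions share fewer than $p$ vertices. The value of $p$ for either part is at least the present one. By induction, $|\bigcup_iB_i|\ge(p+sr_1)+(p+sr_2)-p=p+sr$.
\end{proof}

\section{Signed Graphs of Bounded Largest Eigenvalue}
\label{sec:spectral}

In this section $Y$ is a sufficiently large integer, and all eigenvalues of $G$ are at most $Y$. Then $YI-A$ is a Gram matrix, so there are vectors $g_v$ with
\[
\|g_v\|^2=Y\qquad\text{and}\qquad \ip{g_u}{g_v}=-a_{uv}\quad(u\ne v).
\]
Switching $v$ negates $g_v$. A \emph{negative clique} is a vertex set that can be switched so that all its pairs have weight $-1$, that is, inner product $1$.

\begin{lemma}
\label{lem:ramsey}
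There is an absolute constant $C_0\ge1$ such that for every integer $q\ge Y$, every set $W$ of at least $q^{C_0}$ neighbors of a vertex $v$ contains $q$ vertices that form a negative clique with $v$.
\end{lemma}

\begin{proof}
Switch so that $\ip{g_v}{g_w}=1$ for all $w\in W$, and let $M$ be the Gram matrix of these vectors~$g_w$. By Cauchy--Schwarz, $\|\sum_{w\in W}g_w\|^2\ge|W|^2/Y$. Hence the underlying graph on $W$ has average degree $d\ge|W|/Y-Y$. The entrywise square of $M$ is positive semidefinite, and it equals the adjacency matrix of this graph plus $Y^2I$. If $C_0$ is large, Theorem~\ref{thm:jmtz} gives a clique $W'\subseteq W$ with $|W'|\ge\sqrt d$.

Now consider the graph on $W'$ formed by the pairs of inner product $1$, and let $J$ be the all-ones matrix. Its adjacency matrix plus $\frac{Y+1}2I$ is the restriction of $(M+J)/2$ to $W'$. This restriction is positive semidefinite, and its entries sum to at least $|W'|^2/2$. So the graph has smallest eigenvalue at least $-Y$ and average degree at least $|W'|/2-Y$. If $C_0$ is large, a second application of Theorem~\ref{thm:jmtz} gives the $q$ vertices.
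\end{proof}

The next lemma is a signed and quantitative form of the structure theorem in~\cite{Hof73,KKY16}. As in those papers, we enlarge a big clique by all vertices that are adjacent to most of it.

\begin{lemma}
\label{lem:quasi}
Let $D=Y^{40C_0}$. There is a family $\cQ$ of vertex sets, called \emph{quasi-cliques}, each of size at least $Y^{40}$, with the following properties.
\begin{compactenum}
\item[\rm(Q1)] Each $Q\in\cQ$ has signs $\sigma\colon Q\to\{-1,1\}$ such that for every $v\in Q$, at most $2Y^2$ other vertices $w\in Q$ have $a_{vw}\ne-\sigma(v)\sigma(w)$.
\item[\rm(Q2)] Two distinct quasi-cliques share fewer than $Y^6$ vertices.
\item[\rm(Q3)] Each vertex lies in fewer than $2Y$ quasi-cliques.
\item[\rm(Q4)] Each vertex has fewer than $D$ neighbors with which it shares no quasi-clique.
\end{compactenum}
\end{lemma}

\begin{proof}
Let $q=200Y^3$ and $\delta=8Y^2/q=1/(25Y)$. A \emph{core} is a set of $q$ vertices with signs such that the signed vectors $e_1,\dots,e_q$ have pairwise inner products $1$. Its \emph{center} is $\bar e=\frac1q\sum_ie_i$. Note that $\|\bar e\|^2=\ip{\bar e}{e_i}=1+(Y-1)/q\le1+\delta$.

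We first show that for every vertex $v$ there is a value $\sigma(v)\in\{-1,0,1\}$ with
\begin{equation}
\label{eq:sigma}
|\ip{g_v}{\bar e}-\sigma(v)|\le\delta .
\end{equation}
For vertices of the core we have just seen this. For any other $v$, let $z_i=\ip{g_v}{e_i}\in\{-1,0,1\}$, let $\bar z=\ip{g_v}{\bar e}$, and let $\beta=\sum_i(z_i-\bar z)^2$. The vector $\sum_i(z_i-\bar z)e_i$ has squared norm $(Y-1)\beta$ and inner product $\beta$ with $g_v$. Hence $\beta\le Y^2$. If $\sigma(v)$ is an integer nearest to $\bar z$, then at most $4Y^2$ of the $z_i$ differ from $\sigma(v)$, and~\eqref{eq:sigma} follows.

Thus each core defines a set $Q=\{v:\sigma(v)\ne0\}$. We let $\cQ$ consist of those sets of this form that have at least $Y^{40}$ vertices.

For (Q1), put $r_v=\sigma(v)g_v-\bar e$ for $v\in Q$. By~\eqref{eq:sigma}, we have $\|r_v\|^2\le Y$ and
\[
\ip{r_v}{r_w}\le-\sigma(v)\sigma(w)a_{vw}-1+3\delta\qquad(v\ne w).
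\]
The right side is always at most $3\delta$, and it is at most $-1+3\delta$ if $a_{vw}\ne-\sigma(v)\sigma(w)$. Suppose that $v$ has $k$ partners $w$ of the latter kind. Cauchy--Schwarz for $r_v$ and the sum of their vectors gives $k^2(1-3\delta)^2\le Y(kY+3\delta k^2)$. Since $3\delta Y=3/25$, we get $k\le2Y^2$.

By (Q1) and a greedy choice, any $Y^6/2\ge q(2Y^2+1)$ vertices of $Q$ contain a core with signs $\sigma$. Every such core defines the same function $\sigma$ on $V$. Indeed, its center $\bar e'$ satisfies $\ip{\bar e}{\bar e'}\ge1-\delta$, so $\|\bar e-\bar e'\|^2\le4\delta$. Thus $|\ip{g_v}{\bar e-\bar e'}|\le2/5$ for all $v$, and the integers in~\eqref{eq:sigma} coincide.

For (Q2), suppose that $Q$ and $Q'$, defined by $\sigma$ and $\sigma'$, share at least $Y^6$ vertices. After negating all signs of the second core if necessary, $\sigma=\sigma'$ on at least half of these vertices. This half contains a core that defines both $\sigma$ and $\sigma'$. Hence $Q=Q'$.

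For (Q3), suppose that $v$ lies in $k=2Y$ quasi-cliques, with signs chosen so that $v$ has sign $1$ in each. By (Q2), each of them is defined by a core that avoids the other $k-1$. By~\eqref{eq:sigma}, the centers of these cores have pairwise inner products at most $\delta$, and inner product at least $1-\delta$ with $g_v$. Cauchy--Schwarz gives $k^2(1-\delta)^2\le Yk(1+k\delta)$. This says $2(1-\delta)^2\le27/25$, which is false.

Finally, by Lemma~\ref{lem:ramsey}, any $D$ neighbors of $v$ include $Y^{40}$ that form a negative clique with $v$. A core inside this clique defines a quasi-clique containing the whole clique. This proves (Q4).
\end{proof}

\section{Minor-Free Instances with a Small Optimum}
\label{sec:structure}

In this section we prove Theorem~\ref{thm:structure}. Here and in Section~\ref{sec:value}, $t$ is sufficiently large and $G$ is a $K_t$-minor-free signed graph with $\opt(G)\le m/t$. We may assume that $G$ has no isolated vertices.

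Let $\ell$ be the largest integer such that, for $Y=\ell^4$, the number $D$ of Lemma~\ref{lem:quasi} is at most $t^{1/100}$. Then $\ell=\Theta(t^c)$ for an absolute constant $c>0$. The arguments use only that
\begin{equation}
\label{eq:parameters}
\ell\ge\ln t,\qquad Y=\ell^4,\qquad Y^{40}\le D\le t^{1/100}.
\end{equation}
Put $T=(1+1/\ell)\,t$, and call a set of $O(m/\ell)$ edges \emph{negligible}. Let $Z$ be the set from Lemma~\ref{lem:freeze}. By that lemma and Theorem~\ref{thm:hknp},
\begin{equation}
\label{eq:sizes}
|Z|\le\frac{2m}{t\ell^4}\qquad\text{and}\qquad n\le\frac{3m}t .
\end{equation}
Let $\cQ$ be the family of quasi-cliques of $G-Z$. If we apply Lemma~\ref{lem:pairs} to a quasi-clique $Q$, with $B=\emptyset$ and $\Delta=2Y^2$, and contract the matching, then we obtain a clique. Hence
\begin{equation}
\label{eq:3t}
|Q|\le2t+4Y^4\le3t\qquad\text{for all }Q\in\cQ .
\end{equation}

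\subsection{Overlapping Quasi-Cliques}

Call a quasi-clique \emph{big} if it has at least $t/Y^2$ vertices. Let $S$ be the set of vertices that lie in a big quasi-clique and in at least one further quasi-clique. If $S$ is large, then $G$ resembles a line graph, and line graphs have clique minors much larger than their degree~\cite{DDFMMS}. We use the same phenomenon, and find a dense minor by contracting long paths.

\begin{lemma}
\label{lem:overlap}
$|S|\le n/Y^2$.
\end{lemma}

\begin{proof}
Suppose not. Define a multigraph $R$ with node set $\cQ$ and edge set $S$, in which $v\in S$ joins two quasi-cliques containing $v$, at least one of them big. Its degrees are at most $3t$, and its edge multiplicities are at most $Y^6$. By (Q3), it has at most $2n/Y^{39}$ nodes and at most $2Y^3n/t$ big nodes.

Let $L=Y^6$ and $\kappa=\lceil t/Y^{12}\rceil$. A \emph{strand} is a path with $L$ edges in $R$ whose consecutive edges are adjacent as vertices of $G$. Choose a maximal family of edge-disjoint strands such that any two nodes lie together on at most $\kappa$ of them. Call a pair of nodes \emph{saturated} if it lies on exactly $\kappa$ chosen strands. Each node is in at most $3tL/\kappa\le3Y^{18}$ saturated pairs.

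We claim that at most $4Y^{30}|\cQ|$ edges of $R$ are unused. Otherwise the unused edges contain a subgraph of minimum degree greater than $4Y^{30}$, in which we grow a path edge by edge. At each step we avoid the nodes of the current path and all nodes that form a saturated pair with one of them. We also avoid the edges that are nonadjacent in $G$ to the previous edge. By (Q1), this excludes at most
\[
Y^6\cdot L\,(3Y^{18}+1)+2Y^2\le4Y^{30}
\]
edges. So we obtain a new strand without a saturated pair, contrary to maximality. Hence at most $8n/Y^9$ edges are unused, and the number $p$ of chosen strands satisfies $pL\ge n/(2Y^2)$.

Let $d_Q$ be the number of chosen strands through the node $Q$. Each strand has at least $L/2$ big nodes. Cauchy--Schwarz over the big nodes gives
\[
\sum_{P}\sum_{Q\in P}d_Q=\sum_Qd_Q^2\ \ge\ \Bigl(\frac{pL}2\Bigr)^2\frac t{2Y^3n}\ \ge\ p\cdot\frac{Yt}{16},
\]
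where $P$ ranges over the chosen strands.

These strands are disjoint connected vertex sets of $G$, and we contract each to a vertex. Every strand through $Q$ contains a vertex of $Q$. By (Q1), it is therefore adjacent to at least $d_Q-2Y^2-1$ other strands through $Q$. By inclusion and exclusion, the degree of $P$ in the resulting minor is at least
\[
\sum_{Q\in P}(d_Q-2Y^2-1)-\binom{L+1}2\kappa\ \ge\ \sum_{Q\in P}d_Q-3t .
\]
The minor thus has average degree at least $Yt/16-3t$. Since $Y\ge\ln^4t$, this contradicts Theorem~\ref{thm:kt}.
\end{proof}

\subsection{Blocks}

Let $W$ be the set of vertices outside $S$ that lie in a big quasi-clique. Each of them lies in exactly one quasi-clique, so we can switch $G$ to make all their signs in (Q1) equal to $1$. Call a pair $\{u,v\}\subseteq W$ \emph{irregular} if $u$ and $v$ lie in the same quasi-clique and $a_{uv}\ne-1$, or in different quasi-cliques and $a_{uv}\ne0$. By (Q1) and (Q4), each vertex is in at most $2D\le t^{1/10}$ irregular pairs.

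The \emph{row} of a vertex $u\notin Z$ is the vector $\rho_u=(a_{uz})_{z\in Z}$. Thus $\|\rho_u\|^2$ is its number of neighbors in $Z$. In all random solutions below, the vertices of $Z$ get independent uniform signs, so that the edges inside $Z$ contribute zero in expectation. We write $f_u=\sum_{z\in Z}a_{uz}x_z$.

\begin{lemma}
\label{lem:blocks}
There are sets $Q_1,\dots,Q_N\subseteq W$, called \emph{blocks}, which are contained in distinct quasi-cliques and have the following properties.
\begin{compactenum}
\item[\rm(B1)] All edges outside a negligible set have one end in some $Q_i$ and the other in $Q_i\cup Z$.
\item[\rm(B2)] $t/\ell\le|Q_i|\le3t$ for each $i$.
\item[\rm(B3)] $\|\rho_u\|^2\le T$ and $\|\rho_u-\rho_v\|^2\le t^{1/10}$ for each $i$ and all $u,v\in Q_i$.
\end{compactenum}
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:kt} and~\eqref{eq:sizes}, the edges inside $Z$ are negligible. So are the edges that form irregular pairs, as there are at most $nt^{1/10}$ of them. We now discard several sets of vertices.

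\emph{Long rows.} Let $X=\{u\notin Z:\|\rho_u\|^2>T\}$, and let $e\ge T|X|$ be the number of edges between $X$ and $Z$. Then $t|X|\le e\ell/(\ell+1)$, and Theorem~\ref{thm:np} gives
\[
\frac e{\ell+1}\le O\bigl(\sqrt{\ell\,t\,e\,|Z|}\bigr)+t|Z| .
\]
Hence $e=O(\ell^3t|Z|)=O(m/\ell)$ and $|X|=O(m/(t\ell))$.

\emph{Distant rows.} Take a maximal family of disjoint pairs $\{u,v\}\subseteq W$, each inside a quasi-clique, with $\|\rho_u-\rho_v\|^2>t^{1/10}$. Let $p$ be their number and $X'$ their union. We can greedily select $p/(4D+1)$ or more of them so that no irregular pair meets two selected pairs. On each selected pair, choose signs $x_u=-x_v$ with $x_uf_u+x_vf_v=|f_u-f_v|$. The edges between two selected pairs contribute zero in total, and the edge inside a pair contributes at least $-1$. By~\eqref{eq:moments},
\[
\frac mt\ge\opt(G)\ge\frac p{4D+1}\Bigl(\frac{t^{1/20}}{\sqrt3}-1\Bigr).
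\]
By~\eqref{eq:parameters}, this gives $|X'|=O(m/(t\ell))$.

Let $S'=S\cup X\cup X'$. In $G-Z$, a vertex of $S$ has degree at most $6Yt+D$, and any other vertex has degree at most $3t+D$. A vertex of $S'\setminus X$ has at most $T$ neighbors in $Z$. Together with Lemma~\ref{lem:overlap} and the bounds above, this shows that the edges incident with $S'$ are negligible.

The blocks are the sets $Q\setminus S'$, for $Q\in\cQ$, that have at least $t/\ell$ vertices. Such a $Q$ is big, so the blocks lie in $W$. They satisfy (B2) and (B3) by construction.

\emph{The remaining vertices.} Let $U$ be the set of vertices that lie neither in $Z\cup S'$ nor in a block. A vertex of $U$ either lies in no big quasi-clique, or lies in a single quasi-clique $Q$, with $|Q\setminus S'|<t/\ell$. In both cases it has at most $\Delta=2t/\ell$ neighbors outside $Z\cup S'$. These at most $n\Delta$ edges are negligible.

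It remains to bound the number $e'=\sum_{u\in U}\|\rho_u\|^2$ of edges between $U$ and $Z$. Let $\tau(y)$ be the point of $[-1,1]$ nearest to $y$, and put $x_u=\tau(f_u/\Delta)$ for $u\in U$. We have $y\,\tau(y)\ge y^2-y^4/4$ for all real $y$. Since $\|\rho_u\|^2\le T\le\Delta^2/3$, it follows from~\eqref{eq:moments} that
\[
\E f_ux_u\ \ge\ \frac{\|\rho_u\|^2}\Delta-\frac{3\|\rho_u\|^4}{4\Delta^3}\ \ge\ \frac{3\|\rho_u\|^2}{4\Delta}.
\]
The edges inside $U$ contribute at least $-\frac\Delta2\sum_{u\in U}\E x_u^2\ge-e'/(2\Delta)$ in expectation. Hence $\opt(G)\ge e'/(4\Delta)$, and so $e'\le8m/\ell$. This proves (B1).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Take $Z$ and the blocks of Lemma~\ref{lem:blocks}, and recall that $\ell=\Theta(t^c)$. The size of $Z$ is bounded in~\eqref{eq:sizes}. The three properties follow from (B1), the bound on irregular pairs, and (B3), respectively.
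\end{proof}

\section{A Matching-Based Solution}
\label{sec:value}

In this section we prove Theorem~\ref{thm:main}. We measure the defects of the blocks by two matchings. Let $M_1$ be a maximal family of disjoint irregular pairs within the union of the blocks. Among the vertices not covered by $M_1$, let $M_2$ be a maximal family of disjoint pairs that lie inside a block and have different rows. The vertices of a block that are covered by neither family form a clique, and they all have the same row.

In each block $Q_i$ fix a vertex $u_i$, which is uncovered if there is an uncovered one. Put
\[
n_i=|Q_i|,\qquad b_i=\|\rho_{u_i}\|^2,\qquad k_i=\text{the number of vertices of $Q_i$ covered by $M_1\cup M_2$}.
\]
Roughly, each covered vertex adds $1/2$ to the optimum and takes at most $1/2$ from the order of a clique minor.

\subsection{The Value of a Block}

As in the matching algorithm of~\cite{HKNP}, we gain one unit on every matched pair. We must do so while also exploiting the edges inside the blocks and the edges to $Z$.

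\begin{lemma}
\label{lem:value}
$\opt(G)\ge\frac12\sum_i(n_i+b_i+k_i)-O(Nt^{3/5})$.
\end{lemma}

\begin{proof}
For an irregular pair, let $\tilde a_{uv}=a_{uv}+1$ if it lies inside a block, and $\tilde a_{uv}=a_{uv}$ if it meets two blocks. Then $1\le|\tilde a_{uv}|\le2$. Given signs $x$ on $Z$ and the blocks, let $s_i=\sum_{u\in Q_i}x_u$ and $h_i=f_{u_i}$. A clique on $Q_i$ with weights $-1$ would contribute $(n_i-s_i^2)/2$. Therefore
\begin{equation}
\label{eq:split}
\val_x(G)=\val_x(G[Z])+\sum_i\frac{n_i+h_i^2-(s_i-h_i)^2}2+\Phi(x),
\end{equation}
where
\[
\Phi(x)=\sum_{\{u,v\}}\tilde a_{uv}x_ux_v+\sum_i\sum_{u\in Q_i}x_u(f_u-h_i)
\]
and the first sum is over the irregular pairs within the union of the blocks.

We choose $x$ in two stages. In the first stage, each pair $\{u,v\}\in M_1$ independently gets one of the two assignments with $\tilde a_{uv}x_ux_v>0$, uniformly at random. Each pair $\{u,v\}\in M_2$ gets signs $x_u=-x_v$, determined by the signs on $Z$, with $x_u(f_u-f_v)=|f_u-f_v|$. The uncovered vertices get independent uniform signs.

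Each pair of $M_1$ contributes at least $1$ to the first sum in $\Phi$. By maximality, any other irregular pair has an end covered by $M_1$. The sign of that end is uniform and independent of the sign of the other end, so the pair contributes zero in expectation. In the second sum, a pair of $M_2$ contributes $|f_u-f_v|$, which has expectation at least $1$ by~\eqref{eq:moments}. All other block vertices have uniform signs independent of those on $Z$. Hence
\[
\E\,\Phi(x)\ge|M_1|+|M_2|=\tfrac12\sum_ik_i .
\]
The pairs of $M_2$ cancel in $s_i$, so $\E s_i^2\le2n_i$. Also $\E h_i^2=b_i\le T$. Thus $\E|s_i-h_i|=O(\sqrt t)$.

In the second stage we flip vertices of each $Q_i$, one at a time, to move $s_i$ towards $h_i$. We stop when $|s_i-h_i|\le1$ or no such flip is possible. The expected number of flips is $O(\sqrt t)$ per block. The rows are integer vectors, so (B3) gives $|f_u-h_i|\le t^{1/10}$ for $u\in Q_i$. Hence a flip changes $\Phi$ by at most $6t^{1/10}$, and the expectation of $\Phi$ drops by $O(Nt^{3/5})$.

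If $|s_i-h_i|>1$ at the end, then $|h_i|>n_i$ and $|s_i-h_i|\le|h_i|$. So in all cases $(s_i-h_i)^2\le1+h_i^4/n_i^2$. By~\eqref{eq:moments} and (B2), this has expectation $O(\ell^2)=O(t^{3/5})$. Taking expectations in~\eqref{eq:split} proves the lemma.
\end{proof}

\subsection{The Size of a Block}

Let $\alpha_i=n_i-k_i/2$, and call the block $Q_i$ \emph{oversized} if $\alpha_i>T/2$ and $\alpha_i+b_i>T$. A single oversized block need not give a $K_t$ minor, since its neighbors in $Z$ may be pairwise nonadjacent. Many of them do.

\begin{lemma}
\label{lem:oversized}
At most $2\ell|Z|/t$ blocks are oversized.
\end{lemma}

\begin{proof}
Let $Q_i$ be oversized. By (B3), each of its vertices is adjacent to all but at most $t^{1/10}$ of the $b_i$ neighbors of $u_i$ in $Z$. Let $B_i$ consist of those neighbors that are adjacent to all but at most $t^{3/10}$ vertices of $Q_i$. Counting nonadjacent pairs gives $|B_i|\ge b_i-3t^{4/5}$.

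Apply Lemma~\ref{lem:pairs} to $Q_i$ and $B_i$, with $\Delta=t^{3/10}$ and with $U$ the set of the $k_i$ covered vertices, and contract the resulting matching. The uncovered vertices of $Q_i$ are pairwise adjacent and have the same row as $u_i$. Together with the contracted edges, they form a clique $C_i$ that is completely joined to $B_i$, with $|C_i|\ge\alpha_i-t^{3/5}$. By~\eqref{eq:parameters},
\[
|C_i|\ge\frac t2\qquad\text{and}\qquad|C_i|+|B_i|\ge T-4t^{4/5}\ge t+\frac t{2\ell}.
\]
The blocks are disjoint, so we can do this for all oversized blocks at once. The result is a minor of $G$, to which we apply Lemma~\ref{lem:link} with $s=t/(2\ell)$.
\end{proof}

Every other block pays for its own edges.

\begin{lemma}
\label{lem:pay}
If $Q_i$ is not oversized, then $n_i^2+2n_ib_i\le T(n_i+b_i+k_i)$.
\end{lemma}

\begin{proof}
Suppose first that $\alpha_i+b_i\le T$, and put $y=n_i+b_i$. Since $0\le k_i\le y$, we have
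\[
T(y+k_i)\ge(y-k_i/2)(y+k_i)=y^2+k_i(y-k_i)/2\ge y^2\ge n_i^2+2n_ib_i .
\]
Otherwise $\alpha_i\le T/2$. Then $n_i\le2\alpha_i\le T$, and so $n_i^2\le Tn_i$. Since $b_i\le T$ by (B3), we also have $2n_ib_i=2\alpha_ib_i+k_ib_i\le Tb_i+Tk_i$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
An $H$-minor-free graph is $K_t$-minor-free. By increasing $C$ we may assume that $t$ is large. We may also assume that $\opt(G)\le m/t$, so that the preceding lemmas apply. By (B3), each vertex of $Q_i$ has at most $b_i+t^{1/10}$ neighbors in $Z$. Hence (B1) and~\eqref{eq:sizes} give
\[
m\le\sum_i\frac{n_i^2+2n_ib_i}2+O(m/\ell).
\]
Each summand is $O(t^2)$. By Lemma~\ref{lem:oversized} and~\eqref{eq:sizes}, the oversized blocks contribute $O(\ell t|Z|)=O(m/\ell)$. By Lemmas~\ref{lem:pay} and~\ref{lem:value}, the other blocks contribute at most $T\cdot\opt(G)+O(Nt^{8/5})$. Since $N\le n\ell/t\le3m\ell/t^2$, the last term is $O(m\ell/t^{2/5})=O(m/\ell)$. Altogether,
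\[
m\le(1+1/\ell)\,t\cdot\opt(G)+O(m/\ell).
\]
Thus $\opt(G)\ge(1-O(1/\ell))\,m/t$, and the theorem follows from $\ell=\Theta(t^c)$.
\end{proof}

\section{Conclusion}

Among signed graphs that exclude a given minor on $t$ vertices, the negative clique $K_{t-1}$ has asymptotically the smallest optimum per edge. Our proof needs $t$ to be large and does not give an exact bound. Is $\opt(G)\ge m/(t-1)$ for every $K_t$-minor-free signed graph? We also rely on unit weights, most visibly in Section~\ref{sec:spectral}. For arbitrary real weights, we do not know whether the optimum is always an $\Omega(1/t)$ fraction of the total absolute weight.

\appendix

\section{A Direct Construction of Negative Cliques}
\label{sec:appendix}

We prove a weaker form of Lemma~\ref{lem:ramsey} without Theorem~\ref{thm:jmtz}. It gives Lemma~\ref{lem:quasi} with $D=e^{O(\ln^2Y)}$, so that~\eqref{eq:parameters} can be met with $\ell=e^{\Omega(\sqrt{\ln t})}$. Sections~\ref{sec:structure} and~\ref{sec:value} then yield Theorem~\ref{thm:main} with $e^{-c\sqrt{\ln t}}$ in place of $t^{-c}$. The idea of restricting an entrywise power to a subspace of small dimension comes from~\cite{JMTZ}.

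\begin{lemma}
There is an absolute constant $C_0'$ such that the conclusion of Lemma~\ref{lem:ramsey} holds whenever $|W|\ge e^{C_0'\ln^2q}$.
\end{lemma}

\begin{proof}
Switch so that $\ip{g_v}{g_w}=1$ for all $w\in W$, and put $\nu=|W|$ and $\zeta=1/(8q)$. The operator $\frac1\nu\sum_{w\in W}g_wg_w^T$ has trace $Y$. So its eigenvectors with eigenvalue above $\zeta^7$ span a space of dimension $r\le Y/\zeta^7$. Let $p_w$ be the projection of $g_w$ onto this space. For each $w\in W$,
\[
\sum_{w'\in W}\bigl(\ip{g_w}{g_{w'}}-\ip{p_w}{p_{w'}}\bigr)^2=\sum_{w'\in W}\ip{g_w-p_w}{g_{w'}}^2\le\zeta^7Y\nu .
\]
Hence the two inner products differ by more than $\zeta$ for at most $\zeta^4\nu$ vertices $w'$.

Let $M\succeq P\succeq0$ be the Gram matrices of the $g_w$ and of the $p_w$. Let $k$ be the least odd integer with $2^k\ge4Y$. By the Schur product theorem, the entrywise powers satisfy
\[
P^{\circ k}\preceq M^{\circ k}=M+(Y^k-Y)I .
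\]
The matrix $P^{\circ k}$ has rank at most $r^k$. Taking traces on its range gives $\sum_w\|p_w\|^{2k}\le Y\nu+(Yr)^k\le2Y\nu$, provided $C_0'$ is large. So the set $W_0=\{w\in W:\|p_w\|^2\le2\}$ has at least $\nu/2$ elements.

We now choose vertices $w_1,\dots,w_q$ and sets $W_0\supseteq W_1\supseteq\cdots$. Suppose that the mean of the vectors $g_w$, $w\in W_j$, has squared norm at least $\beta_j$. Then some $w_{j+1}\in W_j$ has inner product $1$ with at least $\beta_j|W_j|-Y$ other vertices $w\in W_j$. Let $W_{j+1}$ consist of those among them that satisfy $|\ip{p_w}{p_{w_{j+1}}}-1|\le\zeta$. Since $Y\le\zeta^4\nu$, we have
\[
|W_{j+1}|\ge\beta_j|W_j|-2\zeta^4\nu .
\]
Cauchy--Schwarz with $g_v$ allows $\beta_0=1/Y$, and so $|W_1|\ge3\zeta\nu$. For $j\ge1$, the vector $p_{w_1}+\dots+p_{w_j}$ has squared norm at most $j(j+1)(1+\zeta)$. Its inner product with each $g_w$, $w\in W_j$, is at least $j(1-\zeta)$. This allows $\beta_j=(1-3\zeta)\,j/(j+1)$. By induction,
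\[
j|W_j|\ge(1-3\zeta q)\cdot3\zeta\nu-2q^2\zeta^4\nu>0\qquad(1\le j\le q).
\]
Thus the construction runs for $q$ steps, and $v,w_1,\dots,w_q$ form a negative clique.
\end{proof}

\end{document}
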